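# Rank-1 Matrix Completion with Gradient Descent down to the Percolation Threshold, and the Critical Initialization Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) from a small random initialization is known to solve matrix completion when the sample size exceeds the information-theoretic limit by a polylogarithmic factor. For noiseless rank-1 matrices with entries of comparable magnitude, we show that no extra factor is needed, and we determine how small the initialization has to be. Suppose that the expected number of observations per row is at least a constant larger than one. Then unmodified GD converges to the ground truth on the whole giant component of the observation graph, in a polylogarithmic number of iterations. In particular, it completes the full matrix at the exact connectivity threshold. The guarantee holds for initializations of relative size $e^{-L}$ with $L\gg\log^{5/2}n$, and this scale is sharp. For $L\ll\log^{5/2}n$ there are bounded sampling degrees at which small-step GD fails with high probability, and polynomially small initializations fail at every constant degree above one. The proof uses positivity instead of incoherence of the iterates, which is lost in the sparse regime.

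## 1 Introduction

Matrix completion asks for a low-rank matrix given a small random subset of its entries. Convex relaxation solves it from a nearly optimal number of samples [1]. A much cheaper method is to write the unknown matrix as a product of thin factors and run gradient descent (GD) on the squared error from a random point.

Kim and Chung [2] proved the first guarantee for this method without regularization. They showed that a symmetric incoherent $n\times n$ matrix of rank one is recovered from about $n\log^{22}n$ entries if the initialization is polynomially small. Their analysis rests on two facts: the sampled matrix is close to its expectation, and the iterates remain incoherent. Both facts can fail when a typical row contains only a bounded number of observations. Yet a constant fraction of a rank-1 matrix is already determined when that number exceeds one. The simulations in [2], with 5 to 20 observations per row, also show that sparser samples benefit from smaller initializations. This raises the following question.

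> *How few entries does randomly initialized GD need, and how small must the initialization be to get there?*

We answer both parts for noiseless rank-1 matrices with entries of comparable magnitude. GD reaches the information-theoretic limit at every sampling rate above the percolation threshold. The critical relative initialization size for this guarantee is $\exp(-\log^{5/2}n)$, in the sense that any exponent of larger order suffices and no exponent of smaller order does.

The mechanism differs from the one in [2]. After a change of signs, the observed matrix is nonnegative. Its leading eigenvector may be concentrated around one vertex and nearly orthogonal to the ground truth, but all its *signs* are correct. A sufficiently small initialization lets GD inherit these signs, and the nonlinear dynamics then repairs the magnitudes. With a larger initialization, several high-degree vertices choose their signs independently, and small subtrees attached to them retain the conflicting choices.

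**Related Works**  Ma and Fattahi [3] extended [2] to general rank. For fixed rank and exact parameterization they use $O(n\log^8n)$ samples. Guarantees with fewer logarithmic factors are known for designed initializations [4, 5, 6], and approximate recovery from $O(n)$ entries is possible after trimming high-degree rows [7]. The comparison of the early iterations with the power method is due to Stöger and Soltanolkotabi [8].

Noiseless rank-1 completion can be solved by propagating values along the observation graph [9], so the issue here is what GD can do. On special patterns its loss has exponentially many spurious local minima [10]. Ma, Olshevsky, Saligrama and Szepesvári [11] proved convergence of gradient methods on connected non-bipartite patterns when the ground truth and the initial point are both positive. Our Phase III is a quantitative version of their argument, and the invariant box used there goes back to their control of the ratios $x_i/x_i^\star$.

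The top eigenvalue of a very sparse random graph is governed by its largest degrees [12]. Fine descriptions of the unweighted spectral edge appear in [13, 14], and our converse uses [14]. The positive result needs a new gap estimate for arbitrary bounded vertex weights and all supercritical densities. Its proof uses the IMS localization formula [15] and Lubell's chain argument [16].

**Notations**  We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\pm y\|_\infty=\min\{\|x+y\|_\infty,\|x-y\|_\infty\}$. Inequalities between vectors or matrices are entrywise. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. The symbols $\lesssim,\asymp,c,C$ hide constants that depend only on the fixed parameters of the statement. We put
$$\Delta=\frac{\log n}{\log\log n}.$$
Standard facts about degrees and component sizes of random graphs can be found in [17].

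## 2 Problem Formulation

Let $M^\star=x^\star x^{\star\top}$, where $x^\star\in\mathbb R^n$ has no zero entry. We choose units so that $1\le|x_i^\star|\le\kappa$. The symmetric set $\Omega$ of observed positions defines a graph $G$ on $[n]$, with loops for diagonal entries and neighborhoods $N(i)$. In the *random model* of [2], each position with $i\le j$ is observed independently with probability $p$. We write $d=np$.

The loss is
$$f(x)=\frac14\sum_{(i,j)\in\Omega}(x_ix_j-M^\star_{ij})^2 .$$
This is the loss of [2], with the factor $1/p$ absorbed into the step size. Let $W$ equal $M^\star$ on $\Omega$ and zero elsewhere, and let $m_i(x)=\sum_{j\in N(i)}x_j^2$. GD is the iteration
$$x^{(t+1)}=\big(I-\eta\operatorname{diag}m(x^{(t)})+\eta W\big)x^{(t)},\qquad x^{(0)}\sim\mathcal N\big(0,\tfrac{\beta_0^2}{n}I\big).\tag{1}$$
We measure the initialization size by
$$L=\log(\|x^\star\|/\beta_0).$$

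Changing the sign of $x^\star$ on one component of $G$ preserves the data, so entries between different components are not determined. Within a non-bipartite component all entries are determined. Within a bipartite component the determined entries are those between the two sides, which is the rectangular completion problem.

If $d\ge d_0>1$, then w.h.p. $G$ has a giant component $\mathcal C$ of linear size, and all other components have $O(\log n)$ vertices. If $d\le1$, only $o(n^2)$ entries are determined.

Replacing $x_i$ by $\operatorname{sign}(x_i^\star)x_i$ preserves the form of (1) and the law of $x^{(0)}$. In all proofs we therefore take $x^\star=z$ with $1\le z_i\le\kappa$, so that $W\ge0$. The algorithm does not know these signs.

## 3 Main Results

The first result shows that GD succeeds throughout the supercritical range.

**Theorem 3.1.** *Fix $d_0>1$ and $\kappa\ge1$. There is a constant $C$ with the following property. Consider the random model with $d\ge d_0$, and suppose that $\eta\le1/(d\log^4n)$ and*
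$$L/\log^{5/2}n\to\infty.\tag{2}$$
*Then w.h.p., for every $\epsilon\in(0,1)$,*
$$\|x^{(t)}_{\mathcal C}\pm x^\star_{\mathcal C}\|_\infty\le\epsilon\qquad\text{for all }\ t\ge\frac{\log^Cn}{\eta d}\Big(L+\log\frac1\epsilon\Big).$$
*If $d\ge C\sqrt\Delta$, then (2) can be replaced by $L\ge C\log n$.*

The classical connectivity threshold gives the following consequence.

**Corollary 3.2.** *Let $\eta$ be as in Theorem 3.1 and $L\ge C\log n$. If $np-\log n\to\infty$, then $x^{(t)}x^{(t)\top}\to M^\star$ w.h.p. If $np=\log n+c$, the probability of this event tends to $\exp(-e^{-c})$, the limiting probability that every row contains an observation.*

**Sample Complexity**  Counting symmetric positions once, $(1+\epsilon)n/2$ entries suffice for exact recovery on the giant component. This covers all but $O(n\log n)$ of the determined entries. For the whole matrix, $(1+o(1))n\log n/2$ entries suffice. Both leading constants are optimal among all algorithms.

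**Convergence Time**  With $L=\log^3n$ and the largest permitted step size, accuracy $\epsilon$ takes $\operatorname{poly}(\log n)\log(2/\epsilon)$ iterations. Each iteration costs $O(n+|\Omega|)$ operations.

**Implicit Regularization**  At the end of Phase I, the iterate is entrywise comparable to a multiple of the leading eigenvector of $W$. For $\pm1$ entries, constant $d$ and an unobserved diagonal, this eigenvector has one entry of size $1/\sqrt2+o(1)$. Almost all of its remaining mass lies on the neighbors of that vertex [14, Theorem 1.4]. The iterate then has coherence of order $n$, and the plain spectral estimator has vanishing correlation with $x^\star$. GD converges nevertheless.

The next result shows that (2) is sharp.

**Theorem 3.3.** *Fix $d_0>1$ and let $x^\star\in\{\pm1\}^n$. Let $\mathcal T\ge\log^3n$ be arbitrary and $\eta\le\mathcal T^{-20}$. Consider the event*
$$\|x^{(t)}_{\mathcal C}\pm x^\star_{\mathcal C}\|_\infty\ge1\qquad\text{for all }t\le\mathcal T/\eta.\tag{3}$$

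*(a) If $np\to d_0$ and $0\le L=O(\log n)$, then (3) holds w.h.p. Moreover, for $\log^3n\le\eta t\le\mathcal T$, each sign of $x_i^{(t)}x_i^\star$ occurs at $n^{1-o(1)}$ vertices of $\mathcal C$.*

*(b) There is a sequence $p$ with $np\to d_0$ such that (3) holds w.h.p. whenever $0\le L=o(\log^{5/2}n)$.*

**Initialization Size**  If $\mathcal T$ is a large power of $\log n$, the horizon in (3) exceeds the time bound of Theorem 3.1. Hence no choice $L=o(\log^{5/2}n)$ works in that theorem. Part (a) shows that the whole initialization range of [2] fails at constant degree. The events used in the proof do not depend on $\eta$ or $\mathcal T$, so gradient flow fails for all time.

Our last result allows arbitrary patterns and arbitrary $\kappa$.

**Theorem 3.4.** *Let $G$ be any connected graph on $n\ge2$ vertices, and let $\delta\in(0,1)$.*

*(a) For every $x^\star$ without zero entries and all sufficiently small $\beta_0$ and $\eta$, with probability at least $1-\delta$, the product $x_i^{(t)}x_j^{(t)}$ converges linearly to $M_{ij}^\star$ for every determined entry.*

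*(b) Suppose that, before normalization, the variables $\log|x_i^\star|$ are independent with densities at most $\phi$. Then, with probability at least $1-\delta$, one can take $L$ and $1/\eta$ polynomial in $(n,\kappa,\phi,1/\delta)$. The number of iterations for accuracy $\epsilon$ is then polynomial in these quantities and $\log(1/\epsilon)$.*

Part (b) covers Gaussian $x^\star$. It also covers any fixed $x^\star$ after an independent multiplicative perturbation of inverse polynomial size.

## 4 Deterministic Case and Proof Outline

Let $G$ be connected. Let $\lambda>\lambda_2$ be the two largest eigenvalues of $W$, and let $u>0$ be the unit Perron vector. Define
$$\gamma=1-\frac{\max(\lambda_2,0)}{\lambda},\qquad D_+=\max_i\sum_{j\in N(i)}z_j^2,\qquad D_-=\min_i\sum_{j\in N(i)}z_j^2 .$$
Since $D_-z\le Wz\le D_+z$, we have $1\le D_-\le\lambda\le D_+$. Since $\lambda u_i\ge u_j$ for adjacent vertices,
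$$u_{\min}\ge n^{-1/2}\lambda^{-\operatorname{diam}G}.\tag{4}$$
Finally, let $q$ be the largest number such that, for all $w\in\mathbb R^n$,
$$\mathcal S(w):=\frac12\sum_{(i,j)\in\Omega}z_i^2z_j^2(w_i+w_j)^2\ \ge\ q\min_{w'}\sum_iz_i^2w_i'^2.\tag{5}$$
The minimum is over $w'$ with $w_i'+w_j'=w_i+w_j$ on $\Omega$. If $G$ is not bipartite, then $w'=w$.

**Proposition 4.1.** *Let*
$$R\ge\max\Big\{\kappa,\ \frac{4\|x^{(0)}\|}{|\langle u,x^{(0)}\rangle|\,u_{\min}}\Big\},\qquad K^2=64\,\frac{D_+}{D_-}\log R .$$
*Suppose that $\|x^{(0)}\|\le R^{-4/\gamma}$ and $\eta\le1/(3D_+K^2)$. Then there is $T\le6\log(1/\|x^{(0)}\|)/(\eta D_-)$ such that, for $t\ge T$, all entries of $x^{(t)}$ have the same sign and every determined entry satisfies*
$$\Big|\log\frac{x_i^{(t)}x_j^{(t)}}{z_iz_j}\Big|\le\frac{2n\kappa^2K^4}{\sqrt q}\exp\Big(-\frac{\eta q\,(t-T)}{2K^8}\Big).\tag{6}$$

The proof occupies Sections 5–7. To apply the proposition to the giant component, we need two estimates. The first is the main probabilistic step and is proved in Appendix A. The second is derived from known results in Appendix C.

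**Lemma 4.2.** *In the random model of Theorem 3.1, the giant component satisfies $\gamma\ge\varepsilon$ w.h.p. for every sequence $\varepsilon=o(\log\log n/\log^{3/2}n)$. If $d\ge C\sqrt\Delta$, then $\gamma\ge1/2$ w.h.p.*

**Lemma 4.3.** *In the same model, w.h.p. the giant component is not bipartite and satisfies*
$$D_+\lesssim d\log n,\quad D_-\gtrsim\frac d{\log n},\quad\frac{D_+}{D_-}\lesssim\log n,\quad\operatorname{diam}\lesssim\frac{\log n}{\log d},\quad q\gtrsim\frac d{\log^6n}.$$

*Proof of Theorem 3.1.* The iteration decouples over components, so we restrict it to $\mathcal C$. W.h.p. we have $e^{-L}\le\|x^{(0)}\|\le2\kappa\sqrt n\,e^{-L}$ and $|\langle u,x^{(0)}\rangle|\ge\|x^{(0)}\|/n$. By (4) and Lemma 4.3, we may take $\log R\asymp\log n\log\log n$. If $d\ge\sqrt\Delta$, we may take $\log R\asymp\log n$.

Write $L=\omega\log^{5/2}n$, and apply Lemma 4.2 with $\varepsilon=\omega^{-1/2}\log\log n/\log^{3/2}n$. Then $\gamma^{-1}\log R=o(L)$, so $\|x^{(0)}\|\le R^{-4/\gamma}$. When $d\ge C\sqrt\Delta$, this inequality already follows from $L\ge C\log n$. Also $D_+K^2=o(d\log^4n)$, so the step size is admissible. Now apply (6) with $i=j$. ∎

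*Proof of Theorem 3.4.* With probability at least $1-2\delta/3$, we have $|\langle u,x^{(0)}\rangle|\ge\delta\|x^{(0)}\|/(3\sqrt n)$ and $\|x^{(0)}\|^2\le3\beta_0^2/\delta$. By (4), $\log R$ and $K$ are then polynomial in $(n,\kappa,1/\delta)$.

In a non-bipartite graph, each vertex lies on an odd closed walk of length at most $2n$. An alternating sum along this walk gives $\|w\|_\infty\le n\max_\Omega|w_i+w_j|$. In a bipartite graph the same holds for the representative with $w'_1=0$. Hence $q\ge1/(2\kappa^2n^3)$. Since $\gamma>0$, part (a) follows.

For (b), it remains to show that $\mathbb P(\gamma\le\varepsilon)\le\phi n^2\varepsilon$ for $\varepsilon\le1/(2n)$. We argue as in the isolation lemma [18], before normalizing $z$. Let $W^{(v)}$ be $W$ with vertex $v$ deleted, and let $\Theta_v$ be its top eigenvalue. Let $w_v$ be the $v$th column of $W$ without its diagonal entry. For $E>\Theta_v$, the Schur complement formula gives
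$$\min_{\psi:\,\psi_v=1}\langle\psi,(E-W)\psi\rangle=E-W_{vv}-w_v^\top(E-W^{(v)})^{-1}w_v.\tag{7}$$

Suppose that $\gamma\le\varepsilon$. Choose $v$ with $u_v^2\ge1/n$ and put $E=\Theta_v/(1-\varepsilon)$. Interlacing gives $(1-\varepsilon)E\le\lambda\le E$. Testing with $u/u_v$ shows that (7) lies in $[0,n\varepsilon E]$.

The right side of (7) has the form $E-z_v^2F$, where $E$ and $F$ do not depend on $z_v$. Thus $\log z_v$ lies in an interval of length at most $n\varepsilon$ determined by the other coordinates. A union bound over $v$ finishes the proof. ∎

The following elementary facts are used in both directions of the argument. Put $y_i=x_i/z_i$. A superscript $+$ denotes the next iterate, so that (1) reads
$$y_i^+=(1-\eta m_i)y_i+\eta\sum_{j\in N(i)}z_j^2y_j,\qquad m_i=\sum_{j\in N(i)}z_j^2y_j^2.\tag{8}$$

**Lemma 4.4.** *Let $G$ be any graph with an edge, and let $\eta\le1$.*

1. *If all $\eta m_i\le1$, the matrix in (1) lies between $0$ and $I+\eta W$, and $(y_i^+)^2\le y_i^2+\eta D_+$.*
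2. *If $\zeta_t:=(1+\eta\lambda)^t\|x^{(0)}\|\le1$, then $\|x^{(t)}\|\le\zeta_t$ and $\|x^{(t)}-(I+\eta W)^tx^{(0)}\|\le\zeta_t^3$.*

*Proof.* The matrix bound is immediate. With $s_j=y_iy_j$, we have $y_i^+=y_i+\eta\sum_jz_j^2y_j(1-s_j)$. Cauchy–Schwarz gives
$$(y_i^+)^2-y_i^2\le\eta\sum_jz_j^2\big[2s_j(1-s_j)+\eta m_i(1-s_j)^2\big]\le\eta\sum_jz_j^2(1-s_j^2)\le\eta D_+ .$$
In the second part, the norm bound follows by induction, since $m_i\le\|x\|^2$. The linearization error is at most
$$\sum_{s<t}(1+\eta\lambda)^{t-1-s}\,\eta\,\zeta_s^3\le\frac{\zeta_t^3}{2\lambda}.\qquad\blacksquare$$

## 5 Phase I: Finding Signs

In Sections 5–7 we assume the hypotheses of Proposition 4.1. By symmetry we may take $\alpha=\langle u,x^{(0)}\rangle>0$. Note that $R\ge4$ and $\eta\lambda\le1$.

**Lemma 5.1.** *Let $T_1$ be the last $t$ with $\zeta_t\le1/R$. Then $R^{-3}\le y_i^{(T_1)}\le1$ for all $i$.*

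*Proof.* Write $\Gamma=(1+\eta\lambda)^{T_1}$ and $\zeta=\Gamma\|x^{(0)}\|$, so that $1/(2R)<\zeta\le1/R$. Then
$$e^{\eta\lambda T_1}\ge\Gamma\ge R^{4/\gamma}/(2R)\ge R^{2/\gamma}.$$
The matrix $I+\eta W$ is positive semidefinite, and the ratio of its two largest eigenvalues is at most $e^{-\eta\lambda\gamma/2}$. Hence $\|(I+\eta W)^{T_1}x^{(0)}-\Gamma\alpha u\|\le\zeta/R$. By Lemma 4.4 and the definition of $R$,
$$\|x^{(T_1)}-\Gamma\alpha u\|\le2\zeta/R\le\tfrac12\Gamma\alpha u_{\min}.$$
Thus $x_i^{(T_1)}\ge\frac12\Gamma\alpha u_{\min}\ge2\zeta/R\ge R^{-2}$. Now use $1\le z_i\le R$ and $\|x^{(T_1)}\|\le1$. ∎

## 6 Phase II: Expansion

Once all entries are positive, the smallest one grows exponentially. The square of the largest one grows at most linearly.

**Lemma 6.1.** *At $T=T_1+\lceil12\log R/(\eta D_-)\rceil$, we have $y^{(T)}\in[1/K,K]^n$.*

*Proof.* For $T_1\le t\le T$, Lemma 4.4 gives inductively
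$$\|y^{(t)}\|_\infty^2\le1+\eta D_+(T-T_1)\le2+12\frac{D_+}{D_-}\log R\le\frac{K^2}4 .$$
This bound maintains $\eta m_i\le1$. If $0<b\le\min(1/K,\min_jy_j)$, then (8) yields
$$y_i^+\ge b+\eta\sum_{j\in N(i)}z_j^2y_j(1-by_j)\ge(1+\eta D_-/2)\,b .$$
Since $(1+\eta D_-/2)^{T-T_1}\ge R^3$, the smallest entry is at least $1/K$ at time $T$. ∎

We have $T_1\le2\log(1/\|x^{(0)}\|)/(\eta D_-)$ and $4\log R\le\log(1/\|x^{(0)}\|)$. These give the bound on $T$ in Proposition 4.1.

## 7 Phase III: Convergence

**Lemma 7.1.** *For $t\ge T$, we have $y^{(t)}\in[1/K,K]^n$ and $f(x^{(t+1)})\le(1-\eta qK^{-8})f(x^{(t)})$.*

*Proof.* On the box, (8) expresses $y_i^+$ as a convex combination of $y_i$ and the numbers $1/y_j$. The weights are $1-\eta m_i$ and $\eta z_j^2y_j^2$. Hence the box is invariant.

Let $w$ be the minimizing representative of $(\log y_i)_i$ in (5). For $(i,j)\in\Omega$, put $s=w_i+w_j$, so that $e^s=y_iy_j\ge K^{-2}$. Then
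$$J:=\sum_ix_iw_i\,\partial_if(x)=\frac12\sum_\Omega z_i^2z_j^2\,e^s(e^s-1)s .$$
The ratio $(e^s-1)/s$ lies between $1$ and $e^s$. Therefore
$$J\ge K^{-4}\mathcal S(w),\qquad J\ge2K^{-2}f,\qquad\mathcal S(w)\le2K^4f.\tag{9}$$
Cauchy–Schwarz and (5) give $J^2\le\|\nabla f\|^2K^2\mathcal S(w)/q$. Multiplying the first two inequalities in (9), we obtain
$$\|\nabla f\|^2\ge2qK^{-8}f.$$

The Hessian is $\operatorname{diag}m$ plus the restriction of $2xx^\top-zz^\top$ to $\Omega$. On the box its norm is at most $D_+K^2+2\lambda K^2\le1/\eta$. The box is convex, so $f(x^+)\le f(x)-\frac\eta2\|\nabla f(x)\|^2$. ∎

Finally, $f(x^{(T)})\le n^2\kappa^4K^4/4$, and (5) and (9) give $\|w\|_\infty^2\le2K^4f/q$. For a determined entry, $\log(y_iy_j)=w_i+w_j$. This proves (6) and completes the proof of Proposition 4.1.

## 8 Discussion

For noiseless rank-1 completion, GD loses nothing in sample complexity, and the cost of sparse sampling appears in the initialization size. The exponent $5/2$ comes from two quantities. The Perron vector decays by a factor $\exp(-\Theta(\log n\log\log n))$ between two high-degree vertices. Their local eigenvalues can differ by a relative amount of only $\log\log n/\log^{3/2}n$. One vertex imposes its sign on the other only when $L$ times this difference exceeds $\log n\log\log n$.

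Unlike [2], our results do not cover noise, and Theorem 3.1 bounds the entries of $x^\star$ from below as well as from above. The converse concerns exact recovery with small steps. Large steps, or approximate recovery, may permit larger initializations. Both higher rank and noise that changes the signs of observations destroy the positivity of $W$. We do not know whether unmodified GD succeeds from $O(n)$ entries in those settings.

## A Spectral Analysis

This appendix proves Lemma 4.2. Here $W$ and $\lambda$ refer to the whole random graph, while $\gamma$ refers to its giant component. Degrees do not count loops. We use two known results.

* W.h.p. the following holds [19, Theorem 1.1]. Delete all edges at any set of at most $10n/d$ vertices. If the remaining graph has adjacency matrix $A'$ and maximum degree $d'$, then $\|A'-p\mathbf 1\mathbf 1^\top\|\lesssim\sqrt d+\sqrt{d'}$. Multiplying on both sides by $\operatorname{diag}z$ gives the same bound for the weighted matrix, centered at $pzz^\top$.
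* For $d\ge d_0>1$, there is a component with at least $cn$ vertices with probability at least $1-e^{-cn}$ [20].

### A.1 Reduction to the sparse case

W.h.p. the maximum degree is $O(\Delta)$ if $d\le\log^{0.6}n$, and $O(d+\log n)$ in general. Hence there is $C_1$ such that $\|W-pzz^\top\|\le d/5$ when $d\ge C_1\sqrt\Delta$. Then $\lambda\ge4d/5$ and $\lambda_2(W)\le d/5$. A component with $O(\log n)$ vertices has top eigenvalue at most $d/5+o(d)$. So $\lambda$ is attained on $\mathcal C$, and $\gamma\ge3/4$.

From now on $d\le C_1\sqrt\Delta$. It suffices to prove that $\gamma\ge\varepsilon/2$ w.h.p. whenever
$$\varepsilon\ge\log^{-1.7}n\qquad\text{and}\qquad\varepsilon\,\Delta^{3/2}\sqrt{\log\log n}\to0.\tag{A.1}$$

Call a vertex a *hub* if its degree is at least $h=c_0\Delta$, where $c_0$ is a small constant. Let $H$ be the set of hubs, and let $W_0$ be $W$ with their rows and columns set to zero. Note that $\mathbb P(\operatorname{Bin}(n,p)\ge h/2)\le n^{-c}$.

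W.h.p. all degrees are at most $3\Delta$, two vertices have degree at least $\Delta/2$, and no hub has a loop. With $\Theta_v$ as in (7) and $c_0$ small enough, we also have w.h.p.
$$\Delta/3\le\Theta_v^2\le\lambda^2\lesssim\Delta\ \text{ for all }v,\qquad\|W_0-pzz^\top\|\le\lambda/4.\tag{A.2}$$

Put $E_v=(1+\varepsilon)\Theta_v$, and call $v$ *dominant* if $\lambda>E_v$. We will see that there are $O(1)$ dominant hubs on average, and that a small gap produces a hub that narrowly misses being dominant. We then show that a narrow miss is much less likely than dominance.

### A.2 Localization at hubs

**Lemma A.1.** *There is a constant $k_0$ such that:*

1. *The expected number of dominant hubs is at most $k_0+1$.*
2. *W.h.p., for every unit vector $\varphi$ with $\langle\varphi,W\varphi\rangle\ge(1-\varepsilon)\lambda$ and $p\langle z,\varphi\rangle^2\le1$, some hub $v$ with $\varphi_v\ne0$ satisfies*
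$$\min_{\psi:\,\psi_v=1}\langle\psi,(E_v-W)\psi\rangle\le48k_0\varepsilon\lambda.\tag{A.3}$$

*Proof.* Let $\rho=\lfloor\log^{0.9}n\rfloor$ and $U=\{i:\operatorname{dist}(i,H)<\rho\}$. If a component of $G[U]$ contains $k_0$ hubs, then some $k_0$ hubs are spanned by a tree with at most $2\rho k_0$ vertices. Choosing the tree minimal makes its maximum degree at most $k_0$.

The expected number of trees with $s$ vertices is at most $n(ed)^s$. So the expected number of such trees with $k_0$ marked vertices is at most $n^{1+o(1)}$. To be a hub, each marked vertex needs at least $h/2$ further edges to unmarked vertices. These requirements are independent, and each has probability at most $n^{-c}$. For large $k_0$, with probability at least $1-1/n$, every component of $G[U]$ therefore has at most $k_0$ hubs. We work on this event.

Let $\theta_i=\frac\pi2\min\{\operatorname{dist}(i,H)/\rho,1\}$. The *pieces* of a unit vector $\varphi$ are the vector $(\varphi_i\sin\theta_i)_i$ and the restrictions of $(\varphi_i\cos\theta_i)_i$ to the components of $G[U]$. Their squared norms sum to one, and each has at most $k_0$ hubs in its support. Direct expansion gives
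$$\sum_{\text{pieces }\psi}\langle\psi,(\lambda-W)\psi\rangle=\langle\varphi,(\lambda-W)\varphi\rangle+\sum_{i,j}W_{ij}\varphi_i\varphi_j\big(1-\cos(\theta_i-\theta_j)\big).\tag{A.4}$$
The last sum is at most $2\lambda/\rho^2\le\varepsilon\lambda/2$.

For the first claim, let $\varphi$ be a top eigenvector. Some piece has Rayleigh quotient at least $(1-\varepsilon/2)\lambda\ge\lambda/(1+\varepsilon)$. No vertex outside its support is dominant, so there are at most $k_0$ dominant hubs. The excluded event contributes at most one to the expectation.

For the second claim, (A.2) gives
$$(1-\varepsilon)\lambda\le\langle\varphi,W_0\varphi\rangle+2\lambda\|\varphi_H\|\le\lambda/4+1+2\lambda\|\varphi_H\|.$$
Hence $\|\varphi_H\|\ge1/4$, and $\sum_\psi\max_{v\in H}\psi_v^2\ge1/(16k_0)$. By (A.4), the nonnegative numbers $\langle\psi,((1+\varepsilon)\lambda-W)\psi\rangle$ have sum at most $3\varepsilon\lambda$. Comparing the two sums and using $E_v\le(1+\varepsilon)\lambda$ proves (A.3). ∎

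### A.3 Leave-one-out scores

Fix $v$, and write $E=E_v$ and $Q=(E-W^{(v)})^{-1}$. The Neumann series shows that $Q\ge0$ entrywise. Let $N=N(v)\setminus\{v\}$, which is independent of $G-v$. Define
$$a_j=z_j^2EQ_{jj}\ge1,\qquad Z=\sum_{j\in N}a_j,\qquad Z'=E\sum_{j\ne k\in N}z_jz_kQ_{jk}\ge0,\qquad\tau=\frac{E^2}{z_v^2}.$$
The right side of (7) equals $(z_v^2/E)(\tau-Z-Z')-W_{vv}$. In particular, **$Z>\tau$ implies that $v$ is dominant.**

We have $E\|Q\|\le2/\varepsilon$. So, given $G-v$ and a value of $|N|$ at most $3\Delta$, the mean of $Z'$ is $O(\Delta^2/(\varepsilon n))$. A vertex is a hub with probability at most $n^{-c}$. Markov's inequality and a union bound show that w.h.p. $Z'\le\varepsilon\Delta$ at every hub. Consequently, w.h.p. every hub satisfying (A.3) has
$$Z\ge\tau-\delta,\qquad\delta:=C\varepsilon\Delta<1.\tag{A.5}$$

The next lemma supplies the fluctuations of $Z$.

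**Lemma A.2.** *W.h.p., for every $v$, the graph $G-v$ has the following property. Its vertices can be partitioned into a set $X$ with $|X|\le n\exp(-\Delta^{0.1}/2)$ and classes of size at least $\sqrt n$, such that in each class:*

1. *the numbers $a_j$ differ by at most $\Delta^{-0.4}$;*
2. *at least a fraction $c$ of the vertices lie in components of $G-v$ with at least $cn$ vertices;*
3. *at least a fraction $c$ of the vertices are matched into disjoint pairs $(j,j')$ with $a_{j'}-a_j\asymp\sqrt d/\Delta$.*

*Proof.* Let $b=d^{1/4}\Delta^{0.45}$, so that $b/d\to\infty$ and $b\lesssim\Delta^{0.575}$. Call $j$ *regular* if its radius-10 ball in $G$ is a tree without loops whose vertices have degree at most $b$. A vertex is irregular with probability at most $\exp(-\Delta^{0.4})$. So w.h.p. at most $n\exp(-\Delta^{0.3})$ vertices are irregular.

Let $j\notin N(v)\cup\{v\}$ be regular, and put $S_j=\sum_{k\in N(j)}z_k^2$. The weighted tree around $j$ has norm at most $2\kappa^2\sqrt b$. Expand $EQ_{jj}$ in powers of $W^{(v)}/E$ through order 19. The odd terms vanish, and the terms of order at least four total $O(b^2/\Delta^2)$. By the spectral theorem, the remainder is at most
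$$E\|Q\|\,[(W^{(v)}/E)^{20}]_{jj}\lesssim\varepsilon^{-1}(b/\Delta)^{10}\lesssim\Delta^{-2}.$$
Thus
$$a_j=z_j^2+z_j^4S_j/E^2+O(\sqrt d\,\Delta^{-1.1}).\tag{A.6}$$

Sort the vertices into $O(\Delta^2)$ bins in which $z_j^2$ varies by at most $\Delta^{-2}$. Put into $X$ the irregular vertices, the neighbors of $v$, and all bins with fewer than $n\exp(-\Delta^{0.1})$ vertices. The other bins lose a vanishing fraction of their vertices and become the classes. Property 1 follows from (A.6) and $S_j\le\kappa^2b$.

Given its size, the union of the large components of $G-v$ is a uniformly random subset. Property 2 follows from [20], hypergeometric tail bounds, and a union bound over $v$ and the bins.

The variable $S_j$ has mean $p\|z\|^2$, variance of order $d$, and fourth central moment $O(d^2)$. Hence the positive and negative parts of $S_j-p\|z\|^2$ both have mean of order $\sqrt d$. By the Paley–Zygmund and Chebyshev inequalities, $S_j-p\|z\|^2$ falls in each of the intervals $\pm[c\sqrt d,C\sqrt d]$ with probability at least $c$.

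For distinct vertices, these events have covariance $O(p)$. Chebyshev's inequality shows that w.h.p. both kinds of vertices occupy a constant fraction of every large bin. Match vertices of opposite kinds and apply (A.6) to obtain property 3. ∎

### A.4 Narrow misses are rare

Condition on a graph $G-v$ with the property of Lemma A.2, and fix a partition and pairs depending only on $G-v$. Let
$$\mathsf P=\mathbb P(|N|\ge h,\ Z>\tau),\qquad\mathcal I=\{h\le|N|\le3\Delta,\ Z\ge\tau-\delta\}.$$
Call $v$ *bad* if $\mathcal I$ holds and either $Z\le\tau$ or $N$ misses all components of $G-v$ with at least $cn$ vertices.

**Lemma A.3.** *Uniformly over $v$ and such graphs, $\mathbb P(v\text{ is bad})\le o(1)\,\mathsf P+o(1/n)$.*

*Proof.* **Adding neighbors.** For an integer $1\le\ell\le\Delta$, we claim that
$$\mathbb P(h\le|N|\le3\Delta,\ Z>\tau-\ell)\le(\log n)^\ell\,\mathsf P.\tag{A.7}$$
Each set counted on the left has at least $(n/2)^\ell/\ell!$ supersets with $\ell$ more elements. Every such superset has $Z>\tau$ and at least $p^\ell$ times the probability of the original set. It arises from at most $(4\Delta)^\ell/\ell!$ sets. This proves (A.7) with the factor $(8\Delta/d)^\ell\le(\log n)^\ell$.

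We use (A.7) as follows. Partition the sets with $h\le|N|\le3\Delta$ into cells on which $Z$ varies by at most $\ell-1$. Every cell that meets $\mathcal I$ is contained in the event of (A.7). So if an event $\mathcal B$ has conditional probability at most $\pi$ in every cell, then
$$\mathbb P(\mathcal I\cap\mathcal B)\le\pi(\log n)^\ell\,\mathsf P.\tag{A.8}$$

**Many pairs are met.** The event $|N\cap X|\ge h/2$ has probability at most $(p|X|)^{h/2}=o(1/n)$, so we discard it. Form cells by fixing $N\cap X$ and the number of elements of $N$ in each class. By property 1, we may take $\ell=O(\Delta^{0.6})$.

Within a cell, draw the at least $h/2$ elements of $N\setminus X$ one at a time. Each draw has conditional probability at least $c/2$ of meeting a new pair, and at least $c/2$ of meeting a large component. The chance that any pair is met twice is $O(\Delta^2/\sqrt n)$.

Thus, except with probability $e^{-c'\Delta}$, the set $N$ meets a large component and meets at least $c'\Delta$ pairs exactly once. By (A.8), the exceptions contribute $o(\mathsf P)$.

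**The choices within pairs are not extreme.** Now form cells by fixing the unpaired elements of $N$ and the size of its intersection with each pair. Only cells with $m\asymp\Delta$ pairs met exactly once remain to be considered. Such a cell is a uniform cube $\{0,1\}^m$. Changing a coordinate from 0 to 1 increases $Z$ by an amount of order $\sqrt d/\Delta$. So we may take $\ell\asymp\sqrt d$.

Put $y^2=\ell\log\log n$, and call the number of ones the *level*. By Hoeffding's inequality, the level exceeds $m/2+y\sqrt m$ with probability at most $e^{-2y^2}$. By (A.8), these levels contribute at most $e^{-y^2}\mathsf P=o(\mathsf P)$.

**Random chains.** Generate a uniform point of the cube by choosing a uniform maximal chain and an independent $\operatorname{Bin}(m,1/2)$ level. On a fixed chain, the levels with $\tau-\delta\le Z\le\tau$ form an interval. Its length is at most $g=O(1+\varepsilon\Delta^2/\sqrt d)$. By (A.1),
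$$\frac{gy}{\sqrt m}\lesssim\varepsilon\Delta^{3/2}\sqrt{\log\log n}+\frac y{\sqrt m}=o(1).$$

Suppose that the interval contains a level at most $m/2+y\sqrt m$. The next $\lfloor\sqrt m/y\rfloor$ levels after the interval have $Z>\tau$ and lie below $m/2+3y\sqrt m<m$. In this range, consecutive binomial probabilities have ratio $(m-i)/(i+1)\ge1-O(y/\sqrt m)$. Each of these levels is therefore at least a constant times as likely as any level of the interval.

The interval thus has probability $O(gy/\sqrt m)\,\mathbb P(Z>\tau\mid\text{chain})$. Averaging over chains and cells gives $o(\mathsf P)$. ∎

### A.5 Proof of Lemma 4.2

The quantity $\mathsf P$ is at most the conditional probability that $v$ is a dominant hub. Sum Lemma A.3 over $v$ and use Lemmas A.1(1) and A.2. It follows that w.h.p. no vertex is bad.

Suppose that $\lambda$ is attained on a component with $O(\log n)$ vertices. Its Perron vector satisfies the hypotheses of Lemma A.1(2). By (A.5), that component contains a bad hub. So w.h.p. $\lambda$ is attained on $\mathcal C$.

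If now $\gamma<\varepsilon/2$, then $\lambda_2(W)\ge(1-\varepsilon/2)\lambda$. By interlacing no vertex is dominant, so $Z\le\tau$ for every $v$. Apply Lemma A.1(2) to a unit vector orthogonal to $z$ in the span of the top two eigenvectors. This again gives a bad hub. Hence $\gamma\ge\varepsilon/2$ w.h.p. ∎

## B Larger Initialization

This appendix proves Theorem 3.3. Now $z=\mathbf 1$, the matrix $W=A$ is the adjacency matrix, and the initial entries have standard deviation $\sigma=e^{-L}\le1$. The update is
$$x_i^+=x_i+\eta\sum_{j\in N(i)}x_j(1-x_ix_j).$$
We call $\eta t$ the *time*. W.h.p. all degrees are $o(\log n)$ and $\|x^{(0)}\|_\infty^2\le4\log n$. Lemma 4.4 then gives inductively
$$\|x^{(t)}\|_\infty\le\log^2n\ \ (\eta t\le\log^3n),\qquad\|x^{(t)}\|_\infty\le\mathcal T\ \text{ and }\ \eta m_i\le1\ \ (\eta t\le\mathcal T).\tag{B.1}$$
If all entries on $\mathcal C$ have one sign at some iteration, they keep it through time $\mathcal T$. To prove (3), it therefore suffices to find both signs on $\mathcal C$ at the last iteration.

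### B.1 A subtree that retains its sign

A *latch* attached to $v$ consists of a path $v,v_1,v_2$ and 900 leaves adjacent to $v_2$. Its vertices other than $v$ have no further edges or loops.

Let $a=x_{v_1}$ and $b=x_{v_2}$. Let $\bar c$ be the mean of the leaf values, and let $V$ be the sum of their squared deviations from $\bar c$. Put $P=b\bar c$. Since $V^+=(1-\eta b^2)^2V$, the quantity $V$ does not increase.

A dot denotes the increment in one step divided by $\eta$. We have exactly
$$\dot b=900\bar c(1-P)-Vb+a(1-ab),\qquad\dot{\bar c}=b(1-P).$$
By (B.1), each coordinate changes by at most $\eta\mathcal T^4$ per step. The product rule for quadratic expressions therefore holds up to $O(\eta\mathcal T^8)=O(\mathcal T^{-12})$. Up to errors of this size,
$$\dot P=(900\bar c^2+b^2)(1-P)-VP+a\bar c-a^2P,\qquad(a^2)^{\displaystyle\cdot}\le\tfrac12+2ab(1-ab)\le1.\tag{B.2}$$
The second bound holds for every value of $x_v$, because $2ax_v(1-ax_v)\le1/2$.

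Call the latch *locked* if
$$V\le1,\qquad b>0,\qquad P\ge\tfrac12,\qquad a^2-4\bar c^2\le8 .$$

**Lemma B.1.** *A locked latch remains locked through time $\mathcal T$.*

*Proof.* The quantities $P$ and $a^2-4\bar c^2$ change by $o(1)$ per step. Also $b\ge1/(2\mathcal T)$, so $b$ cannot change sign in one step. It suffices to check the drift near the last two constraints.

If $0.5\le P\le0.6$, we use $|a\bar c|\le(a^2+\bar c^2)/2$ and $a^2\le4\bar c^2+8$ to get
$$\dot P\ge355\bar c^2+0.4b^2-9.5\ge2\sqrt{142}\,P-9.5>0 .$$
If $\nu=a^2-4\bar c^2\in[7,8]$, then $a^2b^2=4P^2+\nu b^2$ and $|ab|\le2P+\sqrt\nu\,b$. Hence, up to $o(1)$,
$$\dot\nu\le\tfrac12+2|ab|-2a^2b^2-8P(1-P)\le\tfrac12+2\sqrt\nu\,b-2\nu b^2-4P\le-1.\qquad\blacksquare$$

**Lemma B.2.** *Suppose that $v$ has a latch and $k_1\ge1$ adjacent leaves. Let $S$ consist of $v$, these leaves and the latch. Let $\theta\le1/n$ and*
$$\tau=8k_1^{-1/2}\log(1/\theta)+3\log\log n .$$
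*Suppose that at iteration $t_1$ we have $V\le1$ and $\theta\le x_i\le1/2$ on $S$, and that $\eta t_1+\tau\le\log^3n$. If $x_j\ge-\theta\log^{-7}n$ for all $j\in N(v)$ during the following time $\tau$, then the latch locks within this time.*

*Proof.* Let $\psi$ be the Perron vector of the tree $S$, with largest entry one. Its eigenvalue lies in $[\sqrt{k_1},\log n]$. The tree has diameter four, so $\psi\ge\log^{-4}n$.

Suppose that $x\ge\vartheta\psi$ on $S$, where $\theta\le\vartheta\le1/(2\log^2n)$. For $i\in S$, (B.1) gives
$$\begin{aligned}x_i^+&\ge\vartheta\psi_i+\eta\sum_{j\in N(i)}x_j(1-\vartheta\psi_ix_j)\\&\ge\vartheta\psi_i+\eta\Big(\tfrac12\sqrt{k_1}\,\vartheta\psi_i-\tfrac32\theta\log^{-6}n\Big)\ge\big(1+\tfrac14\eta\sqrt{k_1}\big)\vartheta\psi_i .\end{aligned}$$
So $S$ stays positive throughout the interval. After time $8k_1^{-1/2}\log(1/\theta)$, all its entries are at least $\frac12\log^{-6}n$.

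Put $U=b+30\bar c$, so that $U^2\ge120P$. As long as $P<1/2$ and $a^2\le8$, we have
$$\dot U\ge6U+a,\qquad\dot P\ge U^2/4-9P-O(\mathcal T^{-12})\ge U^2/8-O(\mathcal T^{-12}).$$
During this period, the time spent with $U\ge1$ is at most $4+o(1)$. The time spent with $U<1$ and $a\ge1/2$ is at most $2+o(1)$. By (B.2), $a^2\le1/4+6+o(1)<7$. The period can therefore end only by reaching $P\ge1/2$, and at that point the latch is locked.

Finally, $U$ grows from $\log^{-6}n$ to one within time $2\log\log n$. So the period ends within time $\tau$. ∎

By the symmetry $x\mapsto-x$, both lemmas also hold with all signs reversed.

### B.2 Proof of Theorem 3.3(a)

Let $B$ be the tree consisting of a root $v$ with $k_1=\lceil\sqrt{\log n}\rceil$ leaves, a latch, and a path of length $r=\lceil\log n/\sqrt{\log\log n}\rceil$ ending at a vertex $o$. It has $o(\log n)$ vertices and $n^{o(1)}$ automorphisms.

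W.h.p. $\mathcal C$ contains $n^{1-o(1)}$ disjoint copies of $B$, each joined to the rest of $G$ by a single edge at $o$. To see this, expose $G$ in two rounds, the first with mean degree $(1+d_0)/2$. By the second moment method, the first round has $n^{1-o(1)}$ components isomorphic to $B$, in addition to its giant component.

In the second round, a given copy receives one edge from $o$ to that giant component, and no other edge, with probability $n^{-o(1)}$. For two copies, the joint probability is $1+o(1)$ times the product. Chebyshev's inequality proves the claim.

Independently for each copy, all initial entries lie in $[\sigma/100,\sigma/50]$ with probability $n^{-o(1)}$. So w.h.p. $n^{1-o(1)}$ copies have this property, and as many have it with the opposite sign. Fix a positive copy and put $\theta=\sigma/n$. The initial conditions of Lemma B.2 hold with $t_1=0$.

On $B$, the update is multiplication by a matrix between $0$ and $I+\eta A_B$, plus an input at $o$ of size at most $\eta\log^2n$. Let $E=2\|A_B\|\asymp\sqrt{k_1}$. For $j\in N(v)$ and $\eta t\le\tau$, Lemma C.1 gives
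$$x_j^{(t)}\ge-\eta\log^2n\sum_{s<t}[(I+\eta A_B)^s]_{jo}\ge-2\tau\log^2n\;e^{E\tau}(2/E)^{r-3}.$$
Here $E\tau=O(\log n)$, whereas $r\log E\gg\log n$. The right side is thus $-n^{-\omega(1)}$, and Lemma B.2 applies.

All these copies lock with their initial signs before time $\log^3n$. Lemma B.1 completes the proof. ∎

### B.3 Competing hubs

Let $\mu_k(d)$ be the expected number of vertices of degree $k$. Choose the smallest integer $k>d_0$ with $\mu_k(d_0)\le\sqrt k$. Then $k\sim\Delta$ and $\mu_k(d_0)\gtrsim k^{-1/2}$.

Multiplying $d_0$ by $1+2\log k/k$ multiplies $\mu_k$ by $k^{2-o(1)}$. By continuity there is $d=d_0+o(1)$ with $\mu_k(d)=\sqrt k$. We take $p=d/n$. The expected number of vertices of larger degree is $O(k^{-1/2})$, so w.h.p. the maximum degree is $k$.

**Lemma B.3.** *Let $r=\lfloor c\log n\rfloor$ for a small constant $c$, and let $\omega\to\infty$ arbitrarily slowly. W.h.p. $\lambda\sim\sqrt k$, and $\mathcal C$ contains a diverging number of vertices $v$ of degree $k$ with the following properties.*

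1. *Their radius-$r$ balls $B$ are disjoint induced trees without loops, and $\|A_{B-v}\|\le\sqrt k/2$.*
2. *Each has a latch and $k_1\asymp k$ adjacent leaves.*
3. *The top eigenvalue $\Lambda$ of $A_B$ satisfies $1-\Lambda/\lambda\lesssim\omega\log\log n/\log^{3/2}n$.*

*Proof.* Condition on $\deg v=k$. For small $c$, the expected number of paths of length at most $2r+1$ from $v$ is at most $n^{1/100}$. The endpoint of a given nontrivial path has degree at least $k/20$ with probability at most $n^{-1/20+o(1)}$. So, except with probability $n^{-\Omega(1)}$, the radius-$2r$ ball has no cycle, no loop and no other vertex of degree at least $k/20$. This gives property 1, since a forest of maximum degree $k/20$ has norm at most $2\sqrt{k/20}$.

With probability $1-O(1/n)$, the graph $G-v$ has a giant component, linearly many isolated vertices, and linearly many components that are stars with 901 leaves. The set $N(v)$ is uniform. Except with probability $e^{-\Omega(k)}$, it contains a vertex of the giant component, $\Omega(k)$ isolated vertices, and a leaf of such a star. The last of these forms a latch. Since $\mu_k=\sqrt k$, w.h.p. all vertices of degree $k$ lie in $\mathcal C$ and have properties 1 and 2.

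Let $s_v$ be the number of vertices at distance two from $v$. Up to an event of probability $n^{-1+o(1)}$, its conditional law is $\operatorname{Bin}(k(n-k-1),p)$. For two vertices of degree $k$, these variables can be coupled to independent ones with the same error.

Let $\bar\Phi$ be the standard Gaussian tail, and define $y_0\sim\sqrt{\log k}$ by $\sqrt k\,\bar\Phi(y_0)=1$. By the moderate deviation estimate for binomials, the expected number of vertices with degree $k$ and
$$s_v\ge dk+(y_0\pm\omega/y_0)\sqrt{dk}$$
is $e^{\mp(1+o(1))\omega}$. The first and second moment methods now give a diverging number of vertices with
$$s_{\max}-s_v\lesssim\omega\sqrt{k/\log k},\tag{B.3}$$
where $s_{\max}$ is the maximum over vertices of degree $k$.

Let $A_0$ be $A$ without loops, and let $\lambda_0$ be its top eigenvalue. For bounded $d\ge1$, [14, Theorem 1.2] states that w.h.p.
$$\lambda_0=\sqrt{k+s_{\max}/k+(d^2+d)/k}+O(k^{-11/6}).$$
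Loops do not matter at the precision we need. To check this, let $Q=((1+k^{-2})\lambda_0-A_0)^{-1}$. Given $A_0$, the expected sum of $Q_{jj}$ over looped vertices is
$$p\operatorname{tr}Q\le\frac p{\lambda_0}\Big(2n+\frac{64k^2\operatorname{tr}A_0^6}{\lambda_0^6}\Big).$$
This tends to zero in probability, since $\mathbb E\operatorname{tr}A_0^6=O(n)$. When that sum is less than one, adding the loops leaves $\lambda<(1+k^{-2})\lambda_0$. Hence w.h.p. $\lambda^2\le k+s_{\max}/k+O(1/k)$.

On the other hand, $\Lambda^2\ge(A_B^4)_{vv}/(A_B^2)_{vv}=k+s_v/k$. Together with (B.3), this gives $1-\Lambda/\lambda\lesssim\omega k^{-3/2}(\log k)^{-1/2}$, which is property 3. ∎

### B.4 Proof of Theorem 3.3(b)

By part (a), we may assume $L\ge C_0\log n$ for a large constant $C_0$. The other constants below do not depend on $C_0$. Put
$$L'=\min\{L,\log n\log\log n\}.$$
Since $L=o(\log^{5/2}n)$, we can choose $\omega$ in Lemma B.3 so that
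$$L(1-\Lambda/\lambda)=o(L').\tag{B.4}$$

For each ball $B$ in that lemma, let $\varphi$ be its unit Perron vector, extended by zero, and let $\alpha=\langle\varphi,x^{(0)}\rangle$. These variables are independent with law $\mathcal N(0,\sigma^2)$. So w.h.p. one is at least $\sigma$ and another is at most $-\sigma$. By symmetry and Lemma B.1, it suffices to show that $\alpha\ge\sigma$ locks the latch at the root $v$.

Write $\beta=\|x^{(0)}\|$, $g=1+\eta\lambda$ and $g_B=1+\eta\Lambda$. W.h.p. $\sigma\le\beta\le2\sqrt n\,\sigma\le e^{-L/2}$. Let $t_0$ be the last $t$ with $g^t\le\beta^{-1/2}$, and let $t_1$ be the last $t$ with $\beta g^t\le1/2$.

**Separating a nonnegative part.** Let
$$F_t=(I+\eta A)^t-(I_B+\eta A_B)^t\ge0,$$
where the second matrix is extended by zero outside $B$. By interlacing, the second eigenvalue of $A_B$ is at most $\lambda/2$, and $1+\eta\lambda/2\le g^{0.6}$. Lemma 4.4 therefore gives
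$$x^{(t_0)}=\alpha g_B^{t_0}\varphi+F_{t_0}x^{(0)}+e,\qquad\|e\|\le(\beta g^{t_0})^3+\beta g^{0.6t_0}\le3\beta^{6/5}g^{t_0}.$$

For $t\ge t_0$, let $\xi^{(t)}\ge0$ be the result of applying the actual update matrices of (1) to $\alpha g_B^{t_0}\varphi$. These matrices lie between $0$ and $I+\eta A$, and $(I+\eta A)^{t-t_0}F_{t_0}\le F_t$. Hence
$$|x_j^{(t)}-\xi_j^{(t)}|\le3\beta^{6/5}g^t+\beta\,\|(F_t)_{j,\cdot}\|.\tag{B.5}$$

**Influence from outside the ball.** Let $E=\lambda+\log^{-3}n$, $Q=(E-A)^{-1}$ and $Q_B=(E-A_B)^{-1}$. Comparing Neumann series term by term gives $F_t\le(1+\eta E)^tE(Q-Q_B)$. On rows indexed by $B$,
$$Q-Q_B=Q_BA_{B,B^c}Q_{B^c,\cdot}.$$
Only vertices at depth $r$ have neighbors outside $B$. For $j$ at depth at most three, Lemma C.1 bounds the norm of this row by $\sqrt n\,\lambda\log^6n\,(2/E)^{r-3}$. This is at most $e^{-c\log n\log\log n}$.

For $\eta t\le\log^3n$, we also have $(1+\eta E)^t\le3g^t$. So for these $j$ and $t$, (B.5) becomes
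$$|x_j^{(t)}-\xi_j^{(t)}|\le g^{t-t_1}e^{-cL'}.\tag{B.6}$$

**Growth of the nonnegative part.** The update matrix at iteration $s$ is at least $(1-\eta\|x^{(s)}\|^2)(I+\eta A)$. By Lemma 4.4, $\sum_{s<t_1}\eta\|x^{(s)}\|^2\le1/8$. Thus $\xi^{(t_1)}\ge\frac12\alpha g_B^{t_1}\varphi$.

Concavity gives $g_B\ge g^{\Lambda/\lambda}$, so $g_B^{t_1}\ge(4\beta)^{-1}e^{-L(1-\Lambda/\lambda)}$. Also $\Lambda\le\|A_{B-v}\|+2\Lambda\varphi_v$, so $\varphi_v\ge1/4$. It follows that $\varphi\ge1/(4\Lambda^3)$ up to depth three. On the set $S$ of Lemma B.2 we therefore have
$$\xi^{(t_1)}\ge2\theta,\qquad\theta:=n^{-1}e^{-L(1-\Lambda/\lambda)}.$$

**Locking.** By (B.4), $\log(1/\theta)=\log n+o(L')$. Since $k_1\asymp\lambda^2$, the time $\tau$ in Lemma B.2 satisfies $\lambda\tau\lesssim\log(1/\theta)$. For $C_0$ large enough, the right side of (B.6) is then at most $\theta\log^{-7}n$ for $t_1\le t\le t_1+\tau/\eta$.

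Consequently $x^{(t_1)}\ge\theta$ on $S$, and $x_j\ge-\theta\log^{-7}n$ on $N(v)$ throughout this interval. Moreover, $\|x^{(t_1)}\|\le1/2$ and $\eta t_1+\tau=o(\log^3n)$. All hypotheses of Lemma B.2 hold, and the latch locks. ∎

## C Technical Lemmas

**Lemma C.1.** *Let $B$ be a tree rooted at $v$. Suppose that $E\ge2$, $E>\|A_B\|$ and $E\ge2\|A_{B-v}\|$, and put $Q_B=(E-A_B)^{-1}$. If $j$ has depth at most three and $o$ has depth $r\ge3$, then*
$$(Q_B)_{jo}\le\|Q_B\|(2/E)^{r-3}.$$
*Moreover, $(I+\eta A_B)^s\le(1+\eta E)^sEQ_B$ entrywise.*

*Proof.* Let $i$ have depth at least four, parent $i'$, and descendant subtree $B_i$. Since $j\notin B_i$, the resolvent equation on $B_i$ gives
$$(Q_B)_{ij}=[(E-A_{B_i})^{-1}]_{ii}\,(Q_B)_{i'j}\le(2/E)(Q_B)_{i'j}.$$
Iterating along the path to $o$ proves the first claim. For the second, the Neumann series gives $A_B^m\le E^{m+1}Q_B$ for every $m$. Insert this in the binomial expansion. ∎

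*Proof of Lemma 4.3.* If $d\ge C\log n$, all degrees are of order $d$. Otherwise the degrees in $\mathcal C$ lie between one and $O(\log n)$. This gives the bounds on $D_\pm$. The bound $O(\log n/\log d)$ on the diameter for $d\ge d_0>1$ is in [21], and in [17] for dense graphs.

Let $w$ be a unit vector on $\mathcal C$, and put $\mathcal Q=\sum(w_i+w_j)^2$, summed over edges that are not loops. It suffices to prove $\mathcal Q\gtrsim d/\log^6n$, which also shows that $\mathcal C$ is not bipartite. If $d\ge\log^2n$, the degrees are $(1+o(1))d$ and $\|A-p\mathbf 1\mathbf 1^\top\|\lesssim\sqrt d$. Hence $\mathcal Q\ge d/2$.

For $d\le\log^2n$ we use two known facts, both valid w.h.p.

* The conductance of $\mathcal C$ is $\Omega(1/\log n)$ [22, Theorem 2.5]. By Cheeger's inequality, its Laplacian has spectral gap $\mathfrak g\gtrsim\log^{-2}n$.
* For small fixed $\epsilon>0$, making $G(n,(1+\epsilon)/n)$ bipartite requires deleting $\Theta(\epsilon^3)n$ edges [23]. Its small components contain $o(n)$ cycles. By monotone coupling, every bipartition of $\mathcal C$ therefore leaves at least $c_1n$ edges inside the parts.

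Let $\bar w$ be the mean of the numbers $|w_i|$. Since $(|w_i|-|w_j|)^2\le(w_i+w_j)^2$, we have
$$\sum_i(|w_i|-\bar w)^2\le\mathcal Q/\mathfrak g.$$
If $\mathcal Q\ge\mathfrak g/2$, we are done. Otherwise $\bar w^2\ge1/(2n)$, and at most $8n\mathcal Q/\mathfrak g$ vertices have $|w_i|<\bar w/2$.

Partition $\mathcal C$ by the sign of $w$. Each edge inside a part that avoids these vertices contributes at least $\bar w^2$ to $\mathcal Q$. All degrees are $O(\log^2n)$, so
$$\mathcal Q\ge\frac1{2n}\Big(c_1n-O(\log^2n)\,\frac{n\mathcal Q}{\mathfrak g}\Big).$$
It follows that $\mathcal Q\gtrsim\log^{-4}n\ge d/\log^6n$. ∎
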